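# Moving the Comparison Point: A Short Convergence Proof for AdaMI-FGM and a Correction of Its Statement

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaMI-FGM generates adversarial examples by projected heavy-ball ascent with adaptive step-sizes. Tao, Bao, Tao, Long and Wu state that, for concave objectives, its averaged iterate converges at the rate $O(\sum_i\|g_{1:T,i}\|/T)$. This theorem is false as printed, so it cannot be proved at its literal strength. We give one-dimensional counterexamples and a short, self-contained proof of a corrected theorem. The proof treats the momentum term as the displacement of a feasible comparison point, so that it cancels. For the same algorithm and parameters, a data-dependent rate holds once the iterates are weighted by $\sqrt t$ and gradient size is measured by the algorithm's own accumulator. With the AdaGrad accumulator, this is exactly the announced rate. Neither amendment suffices without the other. The announced rate of the non-adaptive method follows unchanged.

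## 1. Introduction

Generating an adversarial example amounts to maximizing a loss over a small box around an input. Momentum has been a standard tool for this task since MI-FGSM [2]. Tao et al. [1] replace the sign operation of such attacks by an adaptive step-size and combine it with Polyak's heavy-ball (HB) momentum [3]. Their main theoretical result, Theorem A.4, concerns the resulting method, AdaMI-FGM. Their Theorem A.2 treats its non-adaptive version, MI-FGM.

Both proofs in [1] introduce an extrapolated sequence and combine two variational inequalities to argue that this sequence performs projected gradient ascent. The adaptive proof also imports a summation lemma, which is proved by induction in [4].

This raises two questions. *Can momentum be handled without reformulating the algorithm? Which data-dependent rate actually holds with a constant learning rate?* We answer both by comparing $x_t$ with the feasible point $(1-\mu)x^*+\mu x_{t-1}$, where $x^*$ is a solution and $\mu$ is the momentum parameter. The contributions are as follows.

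- We derive one inequality for both methods directly from non-expansiveness of the projection (Lemma 3.1). Summing it gives the rate of [1, Theorem A.2] at full strength.
- Summing it with weights gives a corrected form of [1, Theorem A.4] for all the parameters allowed there (Theorem 3.3). No summation lemma is imported. The printed rate is recovered under the two conditions that the original proof uses tacitly.
- We show that the printed theorem is false, and that its rate stays false if only one of our two amendments is made (Section 4).

## 2. Related work

This section fixes the notation, recalls the claims of [1], and describes the closest analyses.

### 2.1. Optimization problem

The problem is
$$\max_{x\in Q}J(x), \tag{1}$$
where $Q\subset\mathbb R^d$ is compact and convex. In [1], $Q$ is an $\ell_\infty$-ball, possibly intersected with the pixel range, so it is a box. Let $x^*$ solve (1), and let $x_0,x_1\in Q$. Write
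$$g_t=\nabla J(x_t),\qquad \Delta_t=J(x^*)-J(x_t),\qquad \bar x_T=\frac1T\sum_{t=1}^Tx_t .$$
We use $\|\cdot\|$ for the Euclidean norm, $\|z\|_A^2=\langle z,Az\rangle$, $a_+=\max\{a,0\}$ and $g_{1:T,i}=(g_{1,i},\dots,g_{T,i})$.

### 2.2. MI-FGM and AdaMI-FGM

Fix $0\le\mu<1$, $0<\gamma\le1$ and $C,\delta>0$. MI-FGM is
$$x_{t+1}=P_Q[x_t+\alpha g_t+\mu(x_t-x_{t-1})]. \tag{2}$$
AdaMI-FGM is
$$x_{t+1}=P_Q[x_t+\alpha_t\hat V_t^{-1}g_t+\mu(x_t-x_{t-1})], \tag{3}$$
where $\hat V_t=\operatorname{diag}(\hat v_{t,i})$, $v_{0,i}=0$, and
$$v_{t,i}=\Big(1-\frac\gamma t\Big)v_{t-1,i}+\frac\gamma t\,g_{t,i}^2,\qquad \hat v_{t,i}=\sqrt{v_{t,i}}+\frac{\delta}{\sqrt t}. \tag{4}$$
Algorithm 2 of [1] uses $\alpha_t=C/\sqrt t$, while Theorem A.4 uses $\alpha_t\equiv C/\sqrt T$.

On a box, projection in any diagonal norm is coordinatewise clipping. Hence $P_Q$ in (3) is also the projection in $\|\cdot\|_{\hat V_t}$. Our proof covers every other compact convex $Q$ if $P_Q$ in (3) is read in this sense.

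With $p_t=\frac{\mu}{1-\mu}(x_t-x_{t-1})$, Theorem A.4 of [1] asserts, under Assumption 1 below, that
$$x_{t+1}+p_{t+1}=P_Q\Big[x_t+p_t+\frac{\alpha_t}{1-\mu}\hat V_t^{-1}g_t\Big] \tag{5}$$
and
$$J(x^*)-J(\bar x_T)=O\Big(\frac1T\sum_{i=1}^d\|g_{1:T,i}\|\Big). \tag{6}$$
Here, as in [1], additive terms of order $1/T$ are suppressed. Theorem A.2 asserts (5) with $\hat V_t=I$, together with the rate $O(1/\sqrt T)$.

### 2.3. Analyses of momentum and adaptive methods

The sequence $x_t+p_t$ comes from the unconstrained analysis of Ghadimi et al. [5]. The constrained argument of [1] follows [6]. The distance used below equals theirs up to the factor $1-\mu$, but we derive its recursion differently.

Comparing with a convex combination of a solution and an iterate is a standard device for accelerated methods [7], and we claim no novelty for it. The closest work is that of Deng and Gao [8], who analyze constrained non-adaptive HB and point out that $x_t+p_t$ may be infeasible. To our recollection, their proofs use the same convex combination as a test point.

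Our step-size estimate is the square-root telescoping of AdaGrad [9], which Mukkamala and Hein [4] extended to (4). Reddi et al. [10] showed why monotone effective step-sizes matter in such arguments. Increasing averaging weights are also a known technique [11].

Other nearby results concern different iterations. Alacaoglu et al. [12] allow constant momentum in a gradient buffer. Oikonomou and Loizou [13] project the auxiliary sequence itself. The later attacks AdaMI [14] and MDCS-MI [15] are analyzed with geometrically decaying momentum.

## 3. Convergence analysis

We first prove the one-step inequality, then apply it to MI-FGM and to AdaMI-FGM. The assumption is that of [1].

**Assumption 1.** *$J$ is concave and differentiable, with $\|\nabla J\|\le G$ and $\|\nabla J\|_\infty\le G_\infty$ on $Q$.*

### 3.1. A moving comparison point

For $t\ge1$, set
$$u_t=(1-\mu)x^*+\mu x_{t-1}\in Q,\qquad r_t=u_t-x_t .$$

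**Lemma 3.1.** *Let $A_t$ be symmetric positive definite. Let $x_{t+1}$ be the projection of $x_t+A_t^{-1}g_t+\mu(x_t-x_{t-1})$ onto $Q$ in the norm $\|\cdot\|_{A_t}$. Then*
$$2(\Delta_t-\mu\Delta_{t-1})\le\|r_t\|_{A_t}^2-\|r_{t+1}\|_{A_t}^2+\|g_t\|_{A_t^{-1}}^2. \tag{7}$$

*Proof.* The momentum term equals $u_{t+1}-u_t$, so the point being projected is $u_{t+1}-(r_t-A_t^{-1}g_t)$. Projection does not increase its distance to $u_{t+1}\in Q$. Therefore
$$\|r_{t+1}\|_{A_t}^2\le\|r_t-A_t^{-1}g_t\|_{A_t}^2=\|r_t\|_{A_t}^2-2\langle g_t,r_t\rangle+\|g_t\|_{A_t^{-1}}^2 .$$
By concavity, $\langle g_t,r_t\rangle\ge J(u_t)-J(x_t)\ge\Delta_t-\mu\Delta_{t-1}$. ∎

### 3.2. MI-FGM

**Theorem 3.2.** *The iterates of (2) with $\alpha=C/\sqrt T$ satisfy*
$$J(x^*)-J(\bar x_T)\le\frac{\mu(\Delta_0-\Delta_T)}{(1-\mu)T}+\frac{\|r_1\|^2/C+CG^2}{2(1-\mu)\sqrt T}.$$

*Proof.* Summing (7) with $A_t=I/\alpha$ gives
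$$(1-\mu)\sum_{t=1}^T\Delta_t-\mu(\Delta_0-\Delta_T)\le\frac{\|r_1\|^2}{2\alpha}+\frac{\alpha TG^2}{2}.$$
Divide by $(1-\mu)T$ and apply Jensen's inequality. ∎

### 3.3. AdaMI-FGM

Let $D$ be the $\ell_\infty$-diameter of $Q$, and let $B=\max_QJ-\min_QJ$. Define
$$s_{t,i}=\sqrt{t\,v_{t,i}}+\delta,\qquad S_T=\sum_{i=1}^ds_{T,i}.$$
Thus $s_{t,i}=\sqrt t\,\hat v_{t,i}$ for $t\ge1$, and $S_T\le d(G_\infty\sqrt T+\delta)$. Moreover,
$$S_T=\sum_{i=1}^d\|g_{1:T,i}\|+d\delta\qquad\text{when }\gamma=1. \tag{8}$$

**Theorem 3.3.** *Let $\{x_t\}$ be generated by (3).*

*(a) Let $\alpha_t\equiv C/\sqrt T$ and $w_t=\sqrt{t/T}$, or let $\alpha_t=C/\sqrt t$ and $w_t=1$. Then $\tilde x_T=\sum_{t=1}^Tw_tx_t\big/\sum_{t=1}^Tw_t$ satisfies*
$$J(x^*)-J(\tilde x_T)\le\frac{3}{2(1-\mu)T}\Big[\mu B+\Big(\frac{D^2}{2C}+\frac C\gamma\Big)S_T\Big].$$

*(b) Let $\alpha_t\equiv C/\sqrt T$, and put $W_T=\sum_{i=1}^d\sum_{t=1}^T(\hat v_{t,i}-\hat v_{t-1,i})_+$ with $\hat v_{0,i}=0$. Then*
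$$J(x^*)-J(\bar x_T)\le\frac1{(1-\mu)T}\Big[\mu B+\frac{D^2}{2C}\sqrt T\,W_T+\frac C\gamma S_T\Big].$$

*Proof.* In (b), take $w_t=1$. In all cases set $w_0=0$, so that $w_0\le w_1\le\dots\le w_T=1$. Multiply (7), with $A_t=\hat V_t/\alpha_t$, by $w_t/2$ and sum over $1\le t\le T$. Three sums appear.

*Gradients.* By (4), $tv_{t,i}-(t-1)v_{t-1,i}\ge\gamma g_{t,i}^2$. So $s_{t,i}$ is nondecreasing in $t$, and factoring the difference of squares gives $\gamma g_{t,i}^2\le2s_{t,i}(s_{t,i}-s_{t-1,i})$. Since $w_t\alpha_t\sqrt t\le C$,
$$\frac12\sum_tw_t\|g_t\|_{A_t^{-1}}^2\le\frac C2\sum_{i,t}\frac{g_{t,i}^2}{s_{t,i}}\le\frac C\gamma S_T .$$

*Distances.* Put $h_{t,i}=w_t\hat v_{t,i}/\alpha_t$ and $h_{0,i}=0$. Since $u_t,x_t\in Q$, we have $|r_{t,i}|\le D$. Summation by parts gives
$$\frac12\sum_{i,t}h_{t,i}(r_{t,i}^2-r_{t+1,i}^2)\le\frac{D^2}2\sum_{i,t}(h_{t,i}-h_{t-1,i})_+ .$$
In (a), $h_{t,i}=s_{t,i}/C$ is nondecreasing for $t\ge1$, so the last sum is $S_T/C$. In (b), it is $\sqrt T\,W_T/C$.

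*Function values.* Since $0\le\Delta_{t-1}\le B$, we have $w_t\Delta_{t-1}\le w_{t-1}\Delta_{t-1}+(w_t-w_{t-1})B$. Hence
$$\sum_tw_t(\Delta_t-\mu\Delta_{t-1})\ge(1-\mu)\sum_tw_t\Delta_t-\mu B .$$

Combine the three estimates, divide by $(1-\mu)\sum_tw_t$, and apply Jensen's inequality. For (a), use $\sum_{t=1}^T\sqrt{t/T}\ge2T/3$. ∎

Three remarks relate Theorem 3.3 to the claim (6).

- **The announced rate.** For $\gamma=1$, part (a) and (8) give the right side of (6). This holds for the weighted average under the constant learning rate, and for the uniform average under the schedule of [1, Algorithm 2]. If $\|g_t\|\ge c>0$ along the run, the same is true for every $\gamma$, because then $\sum_i\|g_{1:T,i}\|\ge c\sqrt T$.

- **The tacit conditions of [1].** That proof treats each $\hat v_{t,i}$ as nondecreasing in $t$, and uses (8) for every $\gamma$. The first condition gives $\sqrt T\,W_T=S_T$. So whenever both conditions hold, part (b) is (6) as printed.

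- **The uniform average in general.** Monotonicity of $s_{t,i}$ gives $\hat v_{t,i}\ge(1-1/t)\hat v_{t-1,i}$. Also $\hat v_{t,i}\le G_\infty+\delta$. The total increase of $\hat v_{t,i}$ equals its final value plus its total decrease, so $W_T\le d(G_\infty+\delta)(1+\ln T)$. Part (b) therefore always gives $O(\log T/\sqrt T)$.

## 4. Counterexamples

This section shows that the statement in [1] has to be changed.

### 4.1. Setting and parameters

Throughout, $d=1$, $Q=[-1,1]$, $x_0=x_1=0$, $C=\delta=1$ and $\alpha_t\equiv\alpha=T^{-1/2}$. Each objective satisfies Assumption 1, is independent of $T$, and has $x^*=1$. Its derivative lies in $[0,1]$ on $[0,1]$. By induction, the iterates are nondecreasing, stay in $[0,1]$, and satisfy $\hat v_t\le2$.

After adding a constant to make it positive on $Q$, each objective is also the cross-entropy loss of a model that gives the true label probability $e^{-J(x)}$.

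### 4.2. The projection identity

**Proposition 4.1.** *For $J(x)=x$, $0<\mu<1$ and $T\ge4$, identity (5) fails for both methods.*

*Proof.* Each step either reaches $1$ or advances by at least $\alpha/2$. Since $T\alpha/2\ge1$, some $t\le T$ has $x_t<x_{t+1}=1$. Then $x_{t+1}+p_{t+1}>1$, so this point is not a projection onto $Q$. ∎

### 4.3. The convergence rate

For $q>0$, consider the concave $C^1$ function
$$J(x)=-\frac{|1-x|^{1+q}}{1+q}.$$

**Theorem 4.2.** *For this objective, the iterates of (3) satisfy $\|g_{1:T}\|/T=O(T^{-3/4})$. However:*

*(a) For every $\mu\in[0,1)$ and $\gamma\in(0,1]$,*
$$J(x^*)-J(\bar x_T)=\Omega\big(T^{-(1+q)/2}\big).$$

*(b) If $\mu=0$ and $q>1$, every convex combination $z$ of $x_1,\dots,x_T$ satisfies*
$$J(x^*)-J(z)=\Omega\Big(T^{-\frac{2+\gamma}4\cdot\frac{q+1}{q-1}}\Big).$$

*Proof.* Write $e_t=1-x_t$, so that $g_t=e_t^q$ is nonincreasing. A step with $x_{t+1}<1$ advances by at least $\alpha g_t/2$, and at most one other step has $g_t\neq0$. The total advance is at most $1$, so
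$$\|g_{1:T}\|^2\le\sum_{t=1}^Tg_t\le2\sqrt T+1 .$$
This proves the first assertion.

(a) Since $v_1=\gamma g_1^2$ and $g_t$ is nonincreasing, induction in (4) gives $v_t\ge\gamma g_t^2$. Therefore
$$x_{t+1}-x_t\le\alpha/\sqrt\gamma+\mu(x_t-x_{t-1}).$$
So every step has length at most $\alpha/\kappa$, where $\kappa=(1-\mu)\sqrt\gamma$. It follows that
$$e_t\ge\tfrac12\qquad\text{for }t\le n:=\lceil\kappa\sqrt T/2\rceil. \tag{9}$$
Hence $1-\bar x_T\ge n/(2T)\ge\kappa/(4\sqrt T)$, which proves (a).

(b) By (9), $v_t\ge\gamma4^{-q}$ for $1\le t\le n$. For $t>n$, Bernoulli's inequality gives
$$v_t\ge(1-\gamma/t)v_{t-1}\ge(1-1/t)^\gamma v_{t-1}.$$
Thus $v_t\ge\gamma4^{-q}(n/T)^\gamma$ for all $1\le t\le T$. Consequently, with $K$ independent of $T$,
$$e_{t+1}\ge e_t-\eta e_t^q,\qquad \eta=KT^{(\gamma-2)/4}.$$
Put $\rho=(4T\eta)^{-1/(q-1)}$, and take $T$ so large that $\eta\le\frac12$ and $\rho<1$. Then $e_{t+1}\ge e_t/2$, so the first $e_t$ that is at most $\rho$, if there is one, exceeds $\rho/2$. All later steps together subtract at most $T\eta\rho^q=\rho/4$. Hence $e_t\ge\rho/4$ for every $t\le T$, and $1-z\ge\rho/4$. This proves (b). ∎

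### 4.4. Discussion

Take $q=1/4$ in part (a). The error is $\Omega(T^{-5/8})$, while (6) predicts $O(T^{-3/4})$. So (6) fails for every admissible $\mu$ and $\gamma$. This includes $\gamma=1$, so replacing $\sum_i\|g_{1:T,i}\|$ by $S_T$ does not by itself repair the theorem. Letting $q$ tend to $0$ also shows that the power $T^{-1/2}$ in our general bound for the uniform average cannot be improved.

Next take $\gamma=1/2$ and $q=21$ in part (b). Every average of the iterates has error $\Omega(T^{-11/16})$, again larger than $O(T^{-3/4})$. So reweighting does not by itself repair the theorem either. Theorem 3.3(a) shows that the two changes together do.

## 5. Conclusion and future work

Measured from a moving feasible point, projected HB obeys the usual distance inequality of projected gradient ascent. This gives the MI-FGM rate of [1] unchanged and a corrected data-dependent rate for AdaMI-FGM. The proof needs no reformulated algorithm, no combination of variational inequalities and no external summation lemma.

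For the uniform average with a constant learning rate, we have not determined whether the logarithm in $O(\log T/\sqrt T)$ is necessary.
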